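# On the exactness of the cavity method for bounded-depth Steiner trees on random complete graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cheapest tree of depth at most $D$ joining $m$ terminals to a root, in the complete graph on $n$ vertices with independent exponential edge costs. For fixed $D$ we show that the problem has $D$ phases, delimited by the thresholds $m=n^{(2^j-1)/(2^j-1+D-j)}$, $0\le j<D$. Whenever $m$ is not within a bounded factor of a threshold, we find the optimal cost, including its constant, and the number of vertices at each depth. Under the same assumptions we prove that every solution of the distributional zero temperature cavity equations, with Poisson neighborhoods, predicts these quantities correctly. This establishes the distributional form of the conjecture that the cavity method is asymptotically exact for this problem. We also treat growing $D$. For every $m=o(n)$, the depth bound is asymptotically free exactly when $D\ge\log_2\log n+(1-o(1))\log(n/m)$, and we compute the crossover function. This answers a question of Angel, Flaxman and Wilson.

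## I. Introduction

The zero temperature cavity method turns a random optimization problem into a fixed point equation for a probability distribution, from which the typical optimum is read off. The prediction has been confirmed rigorously for only a few problems, the best known being random assignment [5]. For NP-hard problems there are usually two obstacles: the true optimum is unknown, and the equation may have solutions other than the expected one.

The bounded-depth Steiner tree problem has been proposed as a test case. Bayati et al. [2] wrote its cavity equations in terms of parent and depth variables, solved them by population dynamics on random complete graphs, and conjectured that they are exact. Biazzo, Braunstein and Zecchina [1] extended the equations to the prize-collecting problem. They restated the conjecture as the claim that the cavity approach asymptotically reproduces the rigorous results of Angel, Flaxman and Wilson [3].

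Here we prove this claim for the distributional equations at every fixed depth, in a range much wider than that of [3]. We first determine the optimum when terminals are sparse. The optimal tree then consists of $j$ levels shared by many terminals, followed by a private path of $D-j$ edges for almost every terminal. The integer $j$ increases with $m$ at explicit thresholds, and the formula of [3] describes only the last phase. We then show that the cavity equations select the correct phase and the correct constant. No uniqueness or correlation decay is assumed.

Finally, our analysis of the optimum allows $D$ to grow with $n$. It locates the depth at which the constraint stops mattering, for every sublinear number of terminals.

### A. Related work

Without a depth bound, Bollobás, Gamarnik, Riordan and Sudakov [4] found the first order cost for $m=o(n)$. The case of a single path is due to Janson [7].

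The closest work is [3]. It gives the asymptotic cost for $m=n^{1-o(1)}$ and $2\le D<\log_2\log n-\log_2\log(en/m)-\omega(1)$. It also shows that the depth bound is asymptotically free once
$$D\ge\log_2\log n+\omega\big(n/(m\log(en/m))\big),$$
and asks whether there is a sharp cutoff for general $m$. For $m=\sqrt n$ this sufficient depth exceeds $\sqrt n/\log n$, while we show that the true value is $(\frac12+o(1))\log n$.

The rigorous results on Max-Sum in [1, 6] concern fixed points on a single graph with unbounded depth.

We borrow the greedy construction of the shared levels, its optimization and one concentration bound from [3]. Counting Steiner trees by a first moment goes back to [4]. The use of the symmetry between the two ends of an edge follows Aldous [5].

## II. The problem: bounded-depth Steiner trees

**Definition 1.** Give the edges of $K_n$ independent exponential costs $c_{uv}$ of mean $n$. Fix a root and $m\ge1$ other vertices, the terminals. For $D\ge2$, let $W_D$ be the minimum cost of a tree that contains the root and all terminals, and in which every vertex is at most $D$ edges from the root. Let $W_\infty$ be the minimum without the depth bound.

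This is the rooted prize-collecting problem of [1] with prizes $0$ and $\infty$. Dividing costs by $n$ gives the normalization of [3, 4].

Both $m$ and $D$ may depend on $n$. We write $\alpha=m/n$ and $\Lambda=\log(n/m)$. For random quantities, $\sim$ means that the ratio tends to $1$ in probability, and "whp" means with probability tending to $1$.

### A. Phases

Define thresholds $1=m_0<m_1<\dots<m_D=n$ by
$$m_k=n^{(2^k-1)/(2^k-1+D-k)}.$$
The *phase* is the integer $j$ with $m_j\le m<m_{j+1}$. Put $q_d=1-2^{-d}$ and
$$i=D-j,\qquad q=q_j,\qquad y=\Big(\frac n{m^q}\Big)^{1/(i+q)},\qquad s=(my)^q=\frac n{y^i}.\tag{1}$$
The number $y$ will be the typical cost of a private edge, and $s$ the order of the size of level $j$. With $b_l=\alpha y^l$, substitution gives
$$b_i=\Big(\frac m{m_j}\Big)^{\frac{q+i(1-q)}{i+q}}\ge1,\qquad b_{i-1}=\Big(\frac m{m_{j+1}}\Big)^{\frac{2q+i(1-q)}{i+q}}<1.\tag{2}$$
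In particular $(i-1)\log y<\Lambda\le i\log y$.

For fixed $D$, we call $m$ *non-critical* if $|\log(m/m_k)|\to\infty$ for every $0\le k<D$. This includes every $m$ proportional to $n$.

### B. The candidate cost

Growing a level of $k_d$ vertices greedily from one of $k_{d-1}$ vertices costs about $k_d^2/(2k_{d-1})$. Joining every terminal to a set of $k$ vertices by its best path of $i$ edges costs about
$$B(k)=m\,\Gamma(1+1/i)\,(i!\,n/k)^{1/i}.$$
We therefore consider, with $k_0=1$,
$$F(k_1,\dots,k_j)=\sum_{d=1}^j\frac{k_d^2}{2k_{d-1}}+B(k_j).$$

We have $\prod_{d\le j}(k_d^2/k_{d-1})^{2^{d-j-1}}=k_j$. By the weighted AM–GM inequality, for given $k_j$ the sum is smallest when its terms are proportional to $2^d$. Optimizing over $k_j$, we find that $F$ has a unique positive minimizer $(s_1,\dots,s_j)$. It is the unique solution of
$$s_d^2/s_{d-1}=2^{d-j}B(s_j)/i\quad(1\le d\le j),\qquad s_0=1.\tag{3}$$
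The minimum value is
$$\boxed{\ \Phi=(i+q)\,m\left[2^{\,1-(j+1)2^{-j}}\ i!\left(\frac{\Gamma(1+1/i)}{i}\right)^{i}\frac n{m^q}\right]^{1/(i+q)}\ }\tag{4}$$
and $s_d=2^d\big(2^{-j-1}\Phi/(i+q)\big)^{q_d}$. We always have $\Phi\asymp imy$, and $\Phi\sim imy/e$ if $i\to\infty$.

## III. Derivation of the distributional cavity equations

### A. Prices and bids

Let $\mathsf A^d,\mathsf B,\mathsf C^d,\mathsf D,\mathsf E^d$ be the Max-Sum messages of [1] sent along an edge of cost $c$. Set
$$a^d=\mathsf D-\mathsf A^d,\qquad Z^d=\mathsf C^d+c-\mathsf D,$$
with $Z^d=-\infty$ for $d>D$. Thus $a^d\ge0$ is the price the sender asks for sitting at depth $d$, and $Z^d$ is the most it would pay for an edge placing it at depth $d$. The quantity $\mathsf E^d-\mathsf D=(Z^{d+1}-c)_+$ is its *bid* for having the receiver at depth $d$.

Consider a vertex with prize $\pi\in\{0,\infty\}$ whose edge to the root costs $c_0$. Suppose it receives messages $x_v=(a_v^d,Z_v^d)_{d\le D}$ along edges of cost $c_v$. After subtracting $\sum_v\mathsf D_v$, the Max-Sum equations for its outgoing message become
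$$\begin{aligned}
S^d&=\sum_v(Z_v^{d+1}-c_v)_+,\\
P^1&=c_0,\qquad P^d=\min_v\big\{a_v^{d-1}+\max(c_v,Z_v^{d+1})\big\}\quad(d\ge2),\\
U^d&=P^d-S^d,\qquad M=\min(\pi,U^1,\dots,U^D),\\
a^d&=U^d-M,\qquad Z^d=M+S^d.
\end{aligned}\tag{5}$$
We call the terms in the minimum defining $P^d$ *offers*. The vertex takes depth $d$ if $M=U^d$. Its parent is then the neighbor making the best offer, or the root if $d=1$. If $M=\pi$, it stays out of the tree.

### B. The cavity prediction

As in [5], we replace the costs of the ordinary edges at a vertex by their Poisson limit.

**Definition 2.** Let $\mu$ be a law on messages. Independently, let $(c_v,x_v)$ be a Poisson process of intensity $dc\otimes\mu$ with $c>0$, let $c_0$ be exponential of mean $n$, and let $\pi=\infty$ with probability $\alpha$ and $\pi=0$ otherwise. We call $\mu$ a *cavity solution* if the sums in (5) are almost surely finite and the outgoing message has law $\mu$.

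For a cavity solution, let $\rho_d$ be the probability that the vertex takes depth $d$. The predicted cost is
$$W_{\rm cav}=n\,\mathbb E[\text{cost of the edge to the parent}],$$
where a vertex outside the tree contributes $0$. Lemma 8 shows that ties have probability zero.

## IV. Optimal cost and exactness

The two theorems below are proved in the appendices.

**Theorem 3.** *We have $W_D\sim\Phi$ in each of the following cases.*

*(a) $i$ is constant, $y\to\infty$, $m/m_j\to\infty$, and either $i=1$ or $m/m_{j+1}\to0$.*

*(b) $i\to\infty$, $m=o(n)$ and $y\ge e$.*

*If $D$ is constant in case (a), the number of vertices of the optimal tree at depth $d$ is $\sim s_d$ for $d\le j$, and $\sim m$ for $j<d\le D$.*

In (a), the condition $y\to\infty$ is automatic if $D$ is bounded or $m=o(n)$. Passing to subsequences of constant phase, (a) therefore covers every fixed $D$ with non-critical $m$. For example,
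$$W_3\sim\begin{cases}\Gamma(4/3)\,6^{1/3}\,m\,n^{1/3},&1\ll m\ll n^{1/3},\\[2pt] \frac52(\pi/8)^{2/5}\,m^{4/5}n^{2/5},&n^{1/3}\ll m\ll n^{3/4},\\[2pt] \frac74\,2^{1/7}\,(mn)^{4/7},&n^{3/4}\ll m<n.\end{cases}$$
For $i=1$, formula (4) is that of [3, Theorem 1.6].

**Theorem 4.** *Cavity solutions exist for all $n,m,D$. Let $D\ge2$ be fixed and $m$ non-critical. Then every sequence of cavity solutions satisfies*
$$W_{\rm cav}\sim\Phi,\qquad n\rho_d\sim s_d\quad(1\le d\le j),\qquad n\rho_d\sim m\quad(j<d\le D).$$
*Hence $W_D\sim W_{\rm cav}$, and the predicted size of each level is asymptotically that of the optimal tree.*

Theorem 3(b) answers the cutoff question of [3].

**Corollary 5.** *Let $m=o(n)$ and suppose that $(D-\log_2\log n)/\log(n/m)\to x\in[-\infty,\infty]$. Then, in probability,*
$$\frac{W_D}{W_\infty}\to\begin{cases}\infty,&x\le0,\\ x\,e^{1/x-1},&0<x<1,\\ 1,&x\ge1.\end{cases}$$
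*The last case applies whenever $y\le e$.*

*Proof.* By [4], $W_\infty\sim m\Lambda$ for $1\le m=o(n)$. The definition of the phase reads
$$(2^j-1)\Lambda\le i\log m,\qquad(i-1)\log m<(2^{j+1}-1)\Lambda.$$
If $i/\Lambda$ is bounded above, then $j\le\log_2\log n+O(1)$. If $i/\Lambda$ is bounded away from zero, then
$$j\ge\log_2(1+\log m)-O(1)=\log_2\log n-o(\Lambda),$$
as one sees by treating $m\le\sqrt n$ and $m>\sqrt n$ separately.

For $0<x<1$ these two facts force $i/\Lambda\to x$, and hence $y\to e^{1/x}$. Theorem 3(b) gives the limit. The other two cases follow from monotonicity in $D$, letting $x\downarrow0$ or $x\uparrow1$. Finally, $y\le e$ implies $i\ge\Lambda$, and so $x\ge1$. ∎

Thus, for a sublinear number of terminals, the transition has width of order $\log(n/m)$. There is no cutoff of bounded width, as there is for spanning trees.

## V. Discussion

At fixed depth and away from the thresholds, the cavity method gives the correct cost and the correct level sizes. The proof also explains the phases. At a shared level a typical vertex receives many bids, and their sum is essentially deterministic. At a private level a typical vertex receives none. A threshold is crossed when one more level becomes crowded.

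Up to passing to subsequences, Theorem 3 and Corollary 5 leave the first order cost open in two regimes:

- $m\asymp m_k$ for some $k<D$ with $D-k$ bounded;
- $m\asymp n$ and $D\ge\log_2\log n-O(1)$, where the cost is of order $n$ [3].

We make no claim about the cavity prediction in these regimes or for growing $D$. Theorem 4 concerns the distributional equations. It does not assert that the Max-Sum iteration, with or without reinforcement, converges on a single instance.

## Appendix A: Proof of Theorem 3

In both cases $y\ge e$ for large $n$. The letter $C$ denotes a constant that may change from line to line. By (1) and (2),
$$(my)^{2^{-j}}=my/s=yb_i\ge e,\qquad\text{so}\qquad 2^j\le\log(my).\tag{A1}$$

### 1. Sizes of the levels

**Lemma 6.** *Fix $0<\eta\le1/2$ and put $K=16/\eta^2$. Whp the following holds for every set $A$ of $k\ge1$ vertices and every $l\ge Kk\log(en/k)$. Joining any $l$ vertices outside $A$ to $A$, by one edge each, costs at least $(1-\eta)l^2/(2k)$.*

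*Proof.* By [3, Lemma 4.1], the sum of the $l$ smallest of $p$ independent mean one exponentials is below $(1-\eta)l^2/(2p)$ with probability at most $e^{-\eta^2l/8}$. The cheapest edges from the outside vertices to $A$ are independent exponentials of mean $n/k$. A union bound over $A$ and $l$ gives failure probability at most $C\sum_{k\le n}(en/k)^{-k}=o(1)$. ∎

Call a feasible tree *admissible* if every non-root leaf is a terminal and its cost is at most $2\Phi$. For lower bounds it suffices to consider such trees. Let $k_d\le m$ be the number of vertices at depth $d$, and $w_d$ the total cost of their parent edges.

The function $\varphi(k)=k\log^2(e^2n/k)$ increases on $(0,n]$. By Lemma 6, whp every admissible tree satisfies, for each nonempty level $d\ge1$,
$$k_d^2/k_{d-1}\le2w_d/(1-\eta)+K^2\varphi(k_{d-1}).\tag{A2}$$
Since $\Lambda\le i\log y$, we have $\varphi(m)\le Ci^2m\log^2y$. For $\eta=1/2$, the right side of (A2) is thus at most $X=Ci^2my$. By induction, $k_d\le X^{q_d}$. For $d\le j$ we have $q_d-q_{d-1}\ge2^{-j}$, so (A1) gives
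$$k_d\le\bar k_d:=\begin{cases}Ci^2s\,(yb_i)^{d-j},&d\le j,\\ m,&d>j.\end{cases}\tag{A3}$$

### 2. Counting trees, and the lower bound in case (b)

The *shape* of a tree is obtained by erasing all labels except those of the root and the terminals. A shape with $h$ edges has at most $n^{h-m}$ labelings. For $z>0$, each labeling has cost at most $w$ with probability at most $e^{w/z}(z/n)^h$.

Every admissible shape can be built by inserting the terminals in a fixed order. Each is placed at the end of a new path of $\ell\ge0$ edges, hanging from an existing vertex. Hence the expected number of admissible trees that obey (A3) and cost at most $w$ is at most
$$e^{w/z}\,\Xi(z)^m,\qquad\Xi(z)=\frac1n\sum_{d=0}^D\bar k_d\sum_{\ell=0}^{D-d}z^\ell.\tag{A4}$$

In case (b), take $z=y/e\ge1$. We have $\bar k_d/n\le Ci^2y^{d-D}$ for $d\le j$, and $\bar k_d/n<y^{1-i}$ for $d>j$. Therefore
$$\Xi(z)\le Ci^2\sum_{h\ge i}(h+1)e^{-h}+i^2e^{1-i}\le Ci^3e^{-i}.$$
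For $w=(1-\eta)imy/e$, the bound (A4) is at most $(Ci^3e^{-\eta i})^m\to0$. So $W_D\ge(1-o(1))\Phi$ whp.

### 3. The lower bound in case (a)

Here $b_i\to\infty$, so $s=o(m)$ and $m\to\infty$. If $i\ge2$, then also $b_{i-1}\to0$.

*Most terminals have private paths.* In the construction of the shape, call a terminal *regular* if its new path hangs from depth at most $j$ and ends at depth $D$.

If $i=1$, the irregular terminals are those of depth at most $j$. By (A3) there are $O(s)=o(m)$ of them.

If $i\ge2$, take $z=y$. Regular insertions contribute $O(1)$ to $\Xi(y)$, and irregular ones contribute $\delta=O(1/y+b_{i-1})=o(1)$. The expected number of admissible trees obeying (A3) with at least $\eta m$ irregular terminals is at most $C^m\delta^{\eta m}\to0$.

So whp every admissible tree has $(1-o(1))m$ regular terminals. The last $i$ edges of their paths form edge-disjoint paths to the set $A$ of vertices of depth $j$. These paths are vertex-disjoint below depth $j$, so $k_d\sim m$ for $d>j$.

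*There are few possible sets $A$.* If $j=0$, then $A$ consists of the root, and we put $A'=\emptyset$. Otherwise let $A'$ be level $j-1$. Its size $k'$ is at most $\hat k=X^{q_{j-1}}$, and $\hat k\le m$ for large $n$. We have
$$\hat kX=O(s^2),\qquad\hat k\log(en/\hat k)\le\sqrt{\hat k\varphi(\hat k)}=O(s).$$
Thus there are $e^{O(s)}$ choices of $A'$.

Given $A'$, rank the other vertices by the cost of their cheapest edge to $A'$. By Lemma 6 with $\eta=1/2$, a vertex whose cheapest edge costs $c$ has rank at most $Kk'\log(en/k')+4k'c$. The ranks of the vertices of $A$ therefore sum to $O(s^2)$.

The number of sets of positive integers with sum at most $N$ is at most $e^{tN}\prod_{l\ge1}(1+e^{-tl})\le e^{tN+1/t}$, which equals $e^{2\sqrt N}$ for $t=N^{-1/2}$. So for each $A'$ there are $e^{O(s)}=e^{o(m)}$ candidates for $A$. This family depends only on the edges meeting $A'$, which the private paths avoid.

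*The private paths cannot be unusually cheap.* Fix $A'$, condition on the edges meeting it, and fix a candidate $A$ of size $k=O(s)$. Fix $x>0$. A terminal outside $A\cup A'$ has at most $kn^{i-1}$ paths of $i$ edges to $A$ that avoid $A'$. Each costs at most $xy$ with probability at most $(xy/n)^i/i!=o(1)$. By Harris's inequality, the probability that at least one does is at most
$$p=1-\exp\Big(-\frac ks\,\frac{x^i}{i!}\Big)+o(1).$$

The van den Berg–Kesten–Reimer inequality [8] says that, in a product space, events occur on disjoint sets of coordinates with probability at most the product of their probabilities. So $l$ given terminals have edge-disjoint such paths with probability at most $p^l$. We now use a moment argument of the kind in [9], with $l=\lfloor\eta m/2\rfloor$. The probability that at least $(p+\eta)m$ terminals have edge-disjoint such paths is at most
$$\binom mlp^l\Big/\binom{\lceil(p+\eta)m\rceil}l\le(1+\eta/2)^{-l}.$$
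This survives a union bound over $A'$, $A$ and a finite grid of values of $x$.

The total cost of the private paths is $y$ times the integral over $x$ of the number that cost more than $xy$. Hence, for any fixed $R$ and $\eta$, whp every admissible tree satisfies
$$\sum_{d>j}w_d\ge my\left(\int_0^R\exp\Big(-\frac{k_j}s\,\frac{x^i}{i!}\Big)dx-\eta\right).$$
The left side is $O(my)$. Taking $R$ large shows that $k_j/s$ is bounded away from zero, so the integral converges uniformly as $R\to\infty$. Its limit is $B(k_j)/(my)$. We obtain $\sum_{d>j}w_d\ge B(k_j)-o(\Phi)$.

*The shared levels.* By (A3), $k_{d-1}\le m2^{d-j}$ for $1\le d\le j$ and large $n$. Thus
$$\sum_{d\le j}\varphi(k_{d-1})=O(m\log^2y)=o(\Phi).$$
Summing (A2) with $\eta$ arbitrarily small, we conclude that whp every admissible tree has
$$\text{cost}\ \ge F(k_1,\dots,k_j)-o(\Phi)\ge(1-o(1))\Phi.\tag{A5}$$

### 4. Upper bounds

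We grow a tree level by level. At each step we examine only edges from the latest level to unused vertices, so all costs are fresh. Before the final attachment of terminals, only $o(n)$ vertices will be used. There are two kinds of step.

A *greedy step* from a level of $k$ vertices takes the $l$ unused vertices with the cheapest edges to it. By exponential order statistics, its expected cost is $(1+o(1))l(l+1)/(2k)$. Its most expensive edge has expected cost $O(l/k)$.

A *budgeted search* starts from a level $A_0$ of $k$ vertices with labels $0$, and has a budget $t\ge1$. Given $A_{l-1}$, each unused vertex $v$ gets the label
$$\min_{u\in A_{l-1}}(\operatorname{label}(u)+c_{uv}).$$
Those with label at most $t$ form $A_l$, and take the minimizing $u$ as parent. Let $N_l(u)$ count the vertices of $A_l$ with label at most $u$. Given the past, the new labels are independent, and
$$\mathbb P(\text{label}>u)=\exp\Big(-\frac1n\int_0^uN_{l-1}\Big).\tag{A6}$$

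**Lemma 7.** *Fix $\ell\ge1$ and $\eta>0$. Suppose that $o(n)$ vertices have been used and $kt^\ell=o(n)$. With conditional probability $1-O(1/(kt))$,*
$$|N_l(u)-ku^l/l!|\le\eta kt^l\qquad\text{for all }l\le\ell,\ 0\le u\le t.$$

*Proof.* Use induction on $l$, with a smaller $\eta$ at the earlier levels. By (A6), $N_l(u)$ is conditionally binomial, with mean $(1+o(1))\int_0^uN_{l-1}$ and variance $O(kt^l)$. Apply Chebyshev's inequality on a fine fixed grid of values of $u/t$, and use monotonicity in $u$. ∎

*Case (a).* Build levels of sizes $\lceil s_d\rceil$, $d\le j$, by greedy steps. If $j\ge1$, then (A1) gives $s_1\to\infty$ and $s_d\ge2s_{d-1}$. These levels use $O(s)=o(n)$ vertices, and their expected cost is $(1+o(1))\sum_ds_d^2/(2s_{d-1})$.

From level $j$, run a budgeted search for $i-1$ levels with budget $Ry$, where $R$ is a large constant. Then attach each unused terminal to the last level so as to minimize its label. We keep only the parts of the search that lead to terminals.

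By Lemma 7 and (A6), whp the label of an unused terminal exceeds $xy$ with conditional probability
$$\exp\Big(-\frac{s_j}s\,\frac{x^i}{i!}+o(1)\Big),\qquad x\le R.$$
The integral in (A6) is convex in $u$, which controls the tail $x>R$. For large $R$, the conditional mean of this label is therefore at most $(1+\eta)B(s_j)/m$. By symmetry, the expected number of terminals met during the search is $o(m)$, and each costs at most $Ry$.

So $\mathbb E[W_D;\mathcal G]\le(1+2\eta)\Phi$ for an event $\mathcal G$ of probability $1-o(1)$. As $\eta$ is arbitrary, this and (A5) give $W_D\sim\Phi$.

If $D$ is constant, $F/\Phi$ is a fixed function of the variables $\log(k_d/s_d)$. It tends to infinity at infinity and has its unique minimum at the origin. Thus (A5) also gives $k_d\sim s_d$ for $d\le j$.

*Case (b).* Build greedy levels of sizes $\lceil2^d(2^{-j}my)^{q_d}\rceil$, $d\le j$. By (A1) the numbers being rounded are at least $1$. The expected cost is $O(my)$, and level $j$ has between $s$ and $3s$ vertices.

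Put $\omega=\sqrt i$ and $g=y\,\omega^{-2/(i-2)}\sim y$. One more greedy step reaches $\lceil\omega sy\rceil$ vertices, whp through edges of cost $o(iy)$.

Fix a large integer $b$, and split the next $i-2$ levels into blocks of length $\ell\in\{b,b+1\}$. In each block run a budgeted search with $t=(2\,\ell!)^{1/\ell}g$. By Lemma 7, a block started from $k$ vertices reaches at least $\frac32kg^\ell$ vertices and uses $O(kg^\ell)$, except with probability $O(1/k)$. At the end of a block, after $h$ of these levels in total, keep $\lceil\omega syg^h\rceil$ vertices.

The sizes grow geometrically. Hence the failure probabilities sum to $o(1)$, and $O(n/(\omega y))=o(n)$ vertices are used. The last level has at least $n/(\omega y)$ vertices, so each unused terminal attaches to it at expected cost at most $\omega y=o(iy)$.

By Stirling's formula, the budgets sum to at most $(1+\eta)iy/e$ if $b$ is large. Charging every terminal for its whole path below level $j$ gives $W_D\le(1+2\eta)imy/e$ whp. ∎

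## Appendix B: Proof of Theorem 4

We use Mecke's formula [10]. It says that the expected sum of a function over the points of a Poisson process is the integral, against the intensity, of its expectation when that point is added to the process. A subscript $-v$ denotes a quantity computed without the point $v$. For $d\ge2$, (5) gives
$$U^d=\min_v\{c_v+a_v^{d-1}-S^d_{-v}\}.\tag{B1}$$
In any cavity solution, downward induction from $S^D=0$ gives
$$S^1\ge\dots\ge S^D=0,\qquad Z^1\ge\dots\ge Z^D=M.$$

### 1. Existence and basic identities

**Lemma 8.** *Cavity solutions exist. In any cavity solution, the vertex's choice of depth and parent is almost surely unique.*

*Proof.* Consider the laws under which $Z^1\ge\dots\ge Z^D$, $Z^1$ is stochastically dominated by $c_0$, $a^d\ge0$, and
$$\mathbb E(Z^D)_-\le n^2,\qquad\mathbb Ea^d\le d(n^2+n+1).$$
They form a nonempty, convex, weakly compact set.

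The map (5) preserves this set. Indeed, its output satisfies $Z^1\le c_0$, $M\ge-S^1$, $\mathbb ES^1\le n^2$ and $a^d\le P^d+S^1$, and $P^d$ is at most the offer of the point with the smallest $c_v$. The map is weakly continuous on this set, because points with $c_v>R$ affect the output with uniformly small probability as $R\to\infty$. The Schauder–Tychonoff theorem gives a fixed point.

We next show, by induction on $d$, that $U^d+S^{d'}$ and $U^d-U^{d'}$ have no atoms for $d<d'\le D$. For $d=1$, this follows from the independence of $c_0$. For $d\ge2$, let $v$ attain the minimum in (B1). Each of the two quantities is then a function of the other points plus one of
$$a_v^{d-1}+c_v,\qquad a_v^{d-1}+Z_v^{d'+1},\qquad a_v^{d-1}-a_v^{d'-1}.$$
The last two are distributed as $U^{d-1}+S^{d'+1}$ and $U^{d-1}-U^{d'-1}$. So each expression takes any prescribed value only on a null set of the intensity, and Mecke's formula completes the induction.

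This rules out ties between depths. Taking $d'=D$ and noting that $U^D>0$ rules out ties with $\pi$. It also shows that the offers have an atomless intensity, so the best offer is unique. ∎

When the vertex takes depth $d$, its *children* are the points $v$, other than its parent, with $Z_v^{d+1}>c_v$. Let $N$ be their number.

Let $\lambda=\mu\otimes\mu\otimes dc$ be the product measure on triples $(x,x',c)$. For $2\le d\le D$, put
$$g_d=Z^d-a'^{\,d-1}-c,\qquad g'_d=Z'^{\,d}-a^{d-1}-c,\qquad G=\max\big(0,\max_dg_d,\max_dg'_d\big).$$

**Lemma 9.** *For $2\le d\le D$,*
$$\rho_d=\lambda(g_d=G)=\mathbb E[N;\ \text{depth }d-1],$$
*and depth $d$ contributes $n\int_{g_d=G}c\,d\lambda$ to $W_{\rm cav}$. Moreover, for independent messages $x,x'$,*
$$\mathbb E(Z^d-a'^{\,d-1})_+\le2,\qquad\mathbb P(M\ne0)\le D^2\alpha.\tag{B2}$$

*Proof.* Add a point $(c,x')$ to a process whose output is $x$. By (B1), $U^d$ becomes
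$$\min\{M-g_d,\ U^d-(Z'^{\,d+1}-c)_+\},$$
where the first term is absent for $d=1$. So $M$ becomes $M-G$. Up to null sets, the new point is the parent of a vertex of depth $d$ exactly when $g_d=G$. It is a child of a vertex of depth $d-1$ exactly when $g'_d=G$. Mecke's formula and the symmetry of $\lambda$ give the identities.

The first bound in (B2) follows from
$$\lambda(g_d>0)\le\lambda(G>0)\le2\sum_d\rho_d\le2.$$
For the second, a non-terminal in the tree has $U^d<0$, and hence has a child by (B1). Thus $\rho_D\le\alpha$ and $\rho_d\le\alpha+\rho_{d+1}$. Finally, $M=0$ outside the tree. ∎

### 2. The scale of a solution

Now fix $D$, let $m$ be non-critical, and take any sequence of cavity solutions. It suffices to prove the theorem along a further subsequence of every subsequence.

We have $\mathbb P(P^d>t)=e^{-H_d(t)}$, where $H_1(t)=t/n$ and
$$H_d(t)=\mathbb E\big[(t-a^{d-1})_+;\ a^{d-1}+Z^{d+1}\le t\big]\qquad(d\ge2).$$
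These functions are continuous, and $H_d(t)/t$ is nondecreasing. Define $L$ by
$$\sum_{d=2}^DH_d(L)=1.$$
Then $Q=\min_{d\ge2}P^d$ satisfies $\mathbb P(Q>t)\le e^{-t/(DL)}$ for $t\ge L$.

Put
$$Y^d=S^d+Q\,\mathbf 1_{\pi=\infty}\ge Z^d,\qquad\nu_d(t)=\mathbb P(a^d\le t),\qquad I_d(t)=\int_0^t\nu_{d-1}\ge H_d(t),$$
with the convention $\nu_0\equiv1/n$.

Suppose $a^d\le t$ and $d\ge2$. By (B1) and $M\le M_{-v}$, some point has $c_v+a_v^{d-1}\le t+Z^d_{-v}$. If instead $a^1\le t$, then $c_0\le t+Y^1$, and $Y^1$ is independent of $c_0$. In both cases,
$$\nu_d(t)\le\mathbb E\,I_d(t+Y^d).\tag{B3}$$
Also, $S^d$ is compound Poisson, with cumulants
$$\kappa_p(S^d)=\mathbb E(Z^{d+1})_+^{p+1}/(p+1).\tag{B4}$$

**Lemma 10.** *We have $L\to\infty$, and $\nu_d(L/4)\to0$ for $1\le d<D$.*

*Proof.* If $L$ stayed bounded, (B4) would bound all moments of all $Y^d$. Then (B3) would give $\nu_d(t)\le C(1+t)^d/n$, so $\sum_dH_d(L)\to0$, a contradiction.

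Suppose that $\nu_d(L/4)\ge\eta>0$. By (B2), $\mathbb E(Z^{d+1}-L/4)_+\le2/\eta$. So $Z^{d+2}\le Z^{d+1}\le L/2$ whp. This gives $H_{d+1}(L)\ge(\eta-o(1))\,3L/4>1$, again a contradiction. ∎

Let $V=\min_dU^d$, which is independent of $\pi$. If $V=U^d$, then $a^d\le V_+$. Lemma 10 and $H_D(L)\le1$ therefore give
$$\mathbb P(M<0)\to0,\qquad\mathbb P(V>L/4)\ge e^{-1}-o(1),\qquad\rho_d\to0\quad(d<D).\tag{B5}$$

### 3. The bids

Let $\beta_l=\alpha L^l$, and pass to a subsequence on which each $\beta_l$ converges in $[0,\infty]$. For the moment, redefine $i$ as the least $l\in\{1,\dots,D-1\}$ with $\beta_l\to\infty$, or as $D$ if there is none. Put $j=D-i$ and $q=q_j$. We will see that $j$ is the true phase.

Moments are polynomials in cumulants, without constant term. Induction on $l$ using (B4) thus gives
$$\mathbb E(Y^{D-l})^p=O(\beta_lL^p),\qquad\mathbb P(Y^{D-l}>0)=O(\beta_l)\qquad(0\le l<i,\ p\ge1).\tag{B6}$$

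Conversely, there are constants $\delta_l>0$ with $\mathbb P(Z^{D-l}\ge\delta_lL)\ge\delta_l\beta_l$ for $0\le l<i$. For $l=0$ this follows from (B5). For $l\ge1$, by induction, the expected number of terms of $S^{D-l}$ exceeding $\delta_{l-1}L/2$ is at least a constant times $\beta_l$. As $\beta_l$ is bounded, so is the probability of having such a term. Finally, $Z^{D-l}=S^{D-l}$ outside an event of probability $O(\alpha)=o(\beta_l)$, by (B2).

Suppose $j\ge1$, and write $\sigma_d=\mathbb ES^d$. The bounds above give
$$\sigma_j\asymp\beta_iL\gg L,\qquad\kappa_p(S^j)=O(\beta_iL^p).$$
So $S^j/\sigma_j\to1$ with all moments. Since $Z^j\le Y^j$, and $Z^j\ge S^j$ whp by (B5), the same holds for $Y^j$ and $Z^j_+$. Applying (B4) repeatedly, we get
$$\frac{S^d}{\sigma_d},\ \frac{Y^d}{\sigma_d},\ \frac{Z^d_+}{\sigma_d}\to1\ \text{ with all moments }(d\le j),\qquad\sigma_d\sim\frac{\sigma_{d+1}^2}2\quad(d<j).\tag{B7}$$

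### 4. The shared levels

Let $r_0=1$ and $r_d=\sigma_1\cdots\sigma_d$. Combining (B3), (B7) and $I_d(t)\le t\nu_{d-1}(t)$, induction gives, uniformly in $t\ge0$,
$$\nu_d(t)\le(1+o(1))\,\frac{r_d}n\,(1+t/\sigma_d)^d\qquad(1\le d\le j).\tag{B8}$$

For a matching lower bound, call a message *firm at depth $d$* if $a^d=0$ and $Z^{d+1}\le0$. Let $f_d\le\rho_d$ be the probability of this, and put $f_0=1/n$.

A point that is firm at depth $d-1$ contributes nothing to $S^d$ or $S^{d+1}$, and its offer for depth $d$ is just $c_v$. So $P^d$ is at most an exponential variable of rate $f_{d-1}$ that is independent of $(S^d,S^{d+1})$. For $d=1$ this variable is $c_0$.

If $P^d\le S^d-S^{d+1}$, then
$$U^d\le-S^{d+1}\le\min(\pi,U^{d+1},\dots,U^D).$$
The vertex is then firm at depth $d$, unless it takes a smaller depth. Therefore
$$f_d\ge\mathbb E\big[1-e^{-f_{d-1}(S^d-S^{d+1})}\big]-\sum_{d'<d}\rho_{d'}.$$
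For $d\le j$ we have $(S^d-S^{d+1})/\sigma_d\to1$ in probability. By (B5), the last display first forces $f_{d-1}\sigma_d\to0$. Together with (B8), it then gives by induction
$$f_d\sim\rho_d\sim r_d/n\to0\quad(1\le d\le j),\qquad H_{j+1}(t)\ge f_jt.\tag{B9}$$

### 5. The private levels

Put $\varepsilon_l=r_jL^l/n$. By (B3), (B6) and (B8),
$$I_{j+l}(xL)\le C\varepsilon_l\,x(1+x)^C\qquad(1\le l\le i),\tag{B10}$$
and $I_d(L)=o(\varepsilon_1)$ for $d\le j$. The definition of $L$ now shows that $\varepsilon_i$ is bounded away from zero.

A message with $M\ge0$ has $a^d\le P^d$ and $a^d+Z^{d+2}\le P^d$. Hence, by (B2),
$$H_{d+1}(t)\ge\int_0^t\big(1-e^{-H_d(u)}\big)\,du-D^2\alpha t.\tag{B11}$$

We claim that $\varepsilon_i$ is bounded. If $i=1$, this follows from (B9). Suppose $i\ge2$ and $\varepsilon_i\to\infty$. Then $\alpha\to0$ and $\alpha/\varepsilon_1=\beta_{i-1}/\varepsilon_i\to0$. For large $n$ we have $H_d(L)\le1$ for all $d$, including $d=1$, since otherwise (B11) would give $H_2(L)>1$. So we may use $1-e^{-h}\ge h/2$ in (B11), for $t\le L$. Iterating from (B9) gives
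$$H_D(L)\ge(2^{1-i}/i!-o(1))\,\varepsilon_i\to\infty,$$
a contradiction. Thus $r_jL^i\asymp n$.

*Identification of the phase.* If $j\ge1$, then $\sigma_j\asymp\alpha L^{i+1}\asymp mL/r_j$, and $r_j\asymp\sigma_j^{2^j-1}$ by (B7). So $r_j\asymp(mL)^q$, which also holds for $j=0$. It follows that
$$L\asymp(n/m^q)^{1/(i+q)}.$$
The equalities in (2) are valid for every choice of $j$. They show that $m=O(m_{j+1})$, and that $m/m_j\to\infty$ if $j\ge1$. Since $m$ is non-critical, $j$ is the true phase, and $\beta_{i-1}\to0$ if $i\ge2$.

*Sharp estimates.* By (B6), $Y^d/L\to0$ with all moments for $j<d<D$. Also $\alpha=o(\varepsilon_1)$ if $i\ge2$, and $\varepsilon_l\to0$ for $l<i$. Iterate (B3) starting from (B8), and (B11) starting from (B9). The two bounds now agree, and give
$$\frac{H_{j+l}(xL)}{\varepsilon_l}\to\frac{x^l}{l!},\qquad\frac{I_{j+l}(xL)}{\varepsilon_l}\to\frac{x^l}{l!}\qquad(1\le l\le i),\tag{B12}$$
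locally uniformly in $x$. In particular $H_d(L)\to0$ for $d<D$, so $\varepsilon_i\to i!$.

It follows that $P^D/L$ converges in law to a variable $\xi$ with $\mathbb P(\xi>x)=e^{-x^i}$. Its moments are $\mathbb E\xi^p=\Gamma(1+p/i)$.

By (B3), (B8) and (B10), $\nu_d(xL)\to0$ for every fixed $x$ and $d<D$. Since $V=U^d$ implies $a^d\le V_+\le P^D$, we get $V=P^D$ whp. As $V_+\le Q$, the moments of $V_+/L$ converge to those of $\xi$. This is the case $l=0$ of
$$\mathbb E(Z^{D-l})_+^p\sim\beta_lL^p\,\frac{p!}{(p+l)!}\,\mathbb E\xi^{p+l}\qquad(0\le l<i,\ p\ge1).\tag{B13}$$
For the inductive step, $\beta_l\to0$, so the moments of $S^{D-l}$ are asymptotic to its cumulants (B4). By Cauchy–Schwarz, (B2) and (B6), the event $M\ne0$ contributes only $O(\sqrt{\alpha\beta_l}\,L^p)=o(\beta_lL^p)$.

Let $j\ge1$. From (B4), (B13) and $r_jL^i\sim i!\,n$,
$$\sigma_jr_j\sim\frac{mL\,\Gamma(1+1/i)}i\sim\frac{B(r_j)}i.$$
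By (B7), $r_d^2/r_{d-1}=\sigma_dr_d\sim2^{d-j}\sigma_jr_j$. So $(r_d)$ satisfies (3) up to factors $1+o(1)$. In logarithmic variables, (3) is a linear system with a fixed invertible matrix. Hence $r_d\sim s_d$ for $d\le j$.

### 6. The cost

For $d\ge2$, the set $\{g_d=G\}$ of Lemma 9 is contained in $\{g_d\ge0\}$. For $p=0,1,2$, put
$$J_{d,p}=\int_{g_d\ge0}c^p\,d\lambda=\mathbb E\int_0^{Z^d_+}(Z^d-u)^p\,dI_d(u).$$
For $d=1$, the event that the vertex takes depth $1$ is contained in $\{c_0\le Y^1\}$, and we put $J_{1,p}=\mathbb E[c_0^p;\,c_0\le Y^1]$. The estimates below cover this case too, because $Y^1$ has the same asymptotic moments as $Z^1_+$, on a scale that is $o(n)$.

For $d\le j$, (B7)–(B9) give
$$J_{d,p}\sim\frac{r_d}n\,\frac{\sigma_d^p}{p+1}.$$
For $d>j$, (B12) and (B13), with domination from (B6) and (B10), give
$$J_{d,p}\sim\alpha L^p\,\frac{p!\,i!}{(p+i)!}\,\mathbb E\xi^{p+i}.$$
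In the second case $J_{d,0}\sim\alpha$ and $nJ_{d,1}\sim B(s_j)/i$.

We next show that $\rho_d\sim J_{d,0}$ for every $d$. For $d\le j$ this is (B9). For $d=D$ it holds because $V=P^D$ whp.

For $d=j+l$ with $1\le l<i$, let $\tilde N$ be the number of positive terms in $S^d$. It is Poisson, with mean $O(\beta_{i-l})=o(1)$. We use Lemma 9, then Mecke's formula for the parent (the independence of $c_0$ if $d=1$), and then Hölder's inequality with exponents $3/2$ and $3$:
$$\rho_{d+1}-\rho_d\le\mathbb E[N(N-1);\ \text{depth }d]\le\mathbb E\big[\tilde N(\tilde N-1)I_d(Y^d)\big]=O\big(\beta_{i-l}^{4/3}\varepsilon_l\big).$$
This is $o(\alpha)$, since $\beta_{i-l}\varepsilon_l=\alpha\varepsilon_i$. As $\rho_d\le J_{d,0}$, downward induction gives $\rho_d\sim\alpha$.

By Cauchy–Schwarz, the contribution of depth $d$ to $W_{\rm cav}$ differs from $nJ_{d,1}$ by at most
$$n\sqrt{(J_{d,0}-\rho_d)J_{d,2}}=o(nJ_{d,1}).$$
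Summing over all depths,
$$W_{\rm cav}\sim\sum_{d=1}^j\frac{s_d^2}{2s_{d-1}}+i\cdot\frac{B(s_j)}i=\Phi.\qquad∎$$
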